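# Minimum Interference over All Relay Codes: A Sharp Threshold for Beamforming in Large Rayleigh Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source reaches its destination through $N$ single-antenna parallel relays, whose average interference power at one receiver in a neighboring cell is limited to $\theta$. The best amplify-and-forward (AF) beamformer for this task is known. We allow arbitrary block codes instead, assuming static gains known at all nodes, unit noise power, and hops of equal duration. For i.i.d. unit-variance Rayleigh gains and fixed source and per-relay powers, we determine the capacity up to a term that vanishes in probability as $N\to\infty$, for every sequence of limits $\theta$. There is a sharp threshold at $\theta=e/N$. Above it, AF beamforming is asymptotically optimal among all codes. Below it, AF is strictly suboptimal, and time sharing with null-steered decode-and-forward is asymptotically optimal. For every finite $N$ and all nonzero gains, we also obtain the exact capacity in the limit $\theta\to0$.**

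## I. Introduction

Relays that cooperate in one cell disturb receivers in the next. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman [1], [2] found the amplify-and-forward (AF) beamweights that minimize this interference under per-relay power limits and signal-to-noise ratio (SNR) targets. Their simulations with Rayleigh gains show that the minimum keeps falling as relays are added. An AF beamformer can null the forwarded signal, but it always leaks the independent noises of the relays. It is therefore natural to ask how much of the remaining interference is unavoidable, and how much is due to the choice of AF.

The parallel relay network was introduced in [3], and its capacity is unknown in general. Under transmit power limits alone, AF meets the cut-set bound in certain many-relay limits [4]. The capacity has been found within 1.8 bits for symmetric gains [5] and within $O(\log N)$ bits for arbitrary gains [6]. Capacity under limits on received power was studied in [7]. In [8], AF with relay selection was shown to give a rate that grows logarithmically in $N$ while the interference vanishes. Converses stronger than the cut-set bound were developed for relay and primitive diamond channels in [9]–[12]. None of these works determines the least interference needed for a given rate in the setting of [1]. The cut-set bound cannot do so, since it stays near $\log N$ however small the interference limit is (Section IV-C).

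In this work, we solve that problem for the Rayleigh model of [1] as $N\to\infty$, with one protected receiver, hops of equal duration, and fixed powers. Let $P$ be the source power, and let the target rate be $\log(1+xP\log N)$ for a fixed $x>0$. The best AF beamformer creates interference $(x+o(1))/N$. We show that $N$ times the minimum over all codes converges in probability to
$$
0\ \text{ if } x\le1,\qquad e\log x\ \text{ if } 1\le x\le e,\qquad x\ \text{ if } x\ge e .
$$
This follows from Theorem 2, which gives the capacity to within $o(1)$ at every interference level. Theorem 1 gives the exact capacity at vanishing interference for every finite network with nonzero gains.

The converses start from the fact that the interference limit bounds the variance of each relay output given the source codeword. We show that, given a coarse auxiliary observation of the codeword, the mean outputs of sufficiently weak relays are close to a known affine function of it. We also prove a dimension-free lower bound on the entropy of the forwarded noise. Several tools come from earlier work: comparison with a conditionally independent observation [9], [10], auxiliary receivers [11], correlated genie noise [13], Bergmans' entropy power argument [14], and the I-MMSE identity [15]. Hermite expansions were applied to Gaussian networks in [16], where they perturb input densities.

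Section II defines the problem. Section III gives the results that hold for general gains, Section IV treats Rayleigh fading, and Section V concludes.

Notation: Logarithms are natural. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. A standard Gaussian vector has law $\mathcal N(0,\mathbf I)$. A *fresh* variable is independent of all variables introduced before it. The symbols $o_p$ and $O_p$ refer to probability over the channel gains as $N\to\infty$.

## II. System Model and Problem Formulation

### A. System Model

We study one subchannel of the system in [1]. Each hop uses $n$ symbols, and there is no direct path. The source maps a uniform message to a codeword $X\in\mathbb C^n$. Relay $i$ receives $Y_i$ and sends $X_i=f_i(Y_i)$, where $f_i:\mathbb C^n\to\mathbb C^n$ is any measurable map. The destination receives $Y$. These signals satisfy
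$$
Y_i=h_iX+Z_i,\qquad Y=\sum_{i=1}^N g_iX_i+Z, \tag{1}
$$
where all noise entries are independent $\mathcal{CN}(0,1)$. The gain from relay $i$ to the protected receiver is $\tilde g_i$. All gains are nonzero, constant in time, and known at all nodes. Each relay can rotate its input, so we take $h_i>0$.

A code must satisfy
$$
\mathbb E\|X\|^2\le nP,\qquad \mathbb E\|X_i\|^2\le nP_r,\qquad \mathbb E\Big\|\sum_i\tilde g_iX_i\Big\|^2\le n\theta . \tag{2}
$$

### B. Problem Formulation

For $\theta>0$, let $C(\theta)$ be the supremum of the rates $R$ for which codes with $\lceil e^{nR}\rceil$ messages satisfy (2) and have vanishing average error probability. The half-duplex factor $1/2$ is omitted throughout. The function $C$ is nondecreasing, and it is concave by time sharing. We write $C(0^+)$ for its limit at zero.

AF is the case $X_i=w_iY_i$. Its best SNR is
$$
\gamma_{\rm AF}(\theta)=\max_{\mathbf w}\ \frac{P|\sum_i g_iw_ih_i|^2}{1+\sum_i|g_iw_i|^2}, \tag{3}
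$$
subject to $|w_i|^2(1+Ph_i^2)\le P_r$ and $P|\sum_i\tilde g_iw_ih_i|^2+\sum_i|\tilde g_iw_i|^2\le\theta$. Our goal is to compare
$$
\theta^\star(\gamma)=\inf\{\theta>0: C(\theta)\ge\log(1+\gamma)\},\qquad
\theta_{\rm AF}(\gamma)=\inf\{\theta>0:\gamma_{\rm AF}(\theta)\ge\gamma\}.
$$
The second quantity is the minimum computed in [1] for one subchannel.

The answer involves
$$
b_i\triangleq\frac{|\tilde g_i|^2}{\theta|g_i|^2},\qquad S\triangleq\sum_{i=1}^N\frac{h_i^2}{1+b_i},\qquad
\phi(x)\triangleq\begin{cases}x/e,&0\le x\le e,\\ \log x,&x\ge e.\end{cases} \tag{4}
$$
The function $\phi$ is increasing, concave, and Lipschitz, and $\phi(x)\ge\max\{0,\log x\}$.

## III. Interference Limits for Arbitrary Relay Codes

In the converse proofs, we identify $\mathbb C^n$ with $\mathbb R^d$, where $d=2n$, and scale all signals by $\sqrt2$. The noises then become standard Gaussian. For random vectors or matrices, define
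$$
|V|^2=\tfrac1d\mathbb E\|V\|^2,\qquad \langle V,V'\rangle=\tfrac1d\mathbb E\operatorname{tr}(V^TV').
$$
Thus $|X|^2\le P$. Let $\bar I=\frac2dI$. Let $\bar H$ be $\frac2d$ times differential entropy, minus $\log 2\pi e$, so that $\bar H(V)\le\log|V|^2$. By Fano's inequality, a bound on $\bar I(X;Y)$ that holds for all codes satisfying (2) is a bound on $C(\theta)$.

We use the following fact repeatedly. Suppose $V=\psi(O)+E+\sqrt\delta\,W$, where $W$ is standard Gaussian and independent of $(X,O,E)$. Then $\bar H(V|O)\le\log(|E|^2+\delta)$ and $\bar H(V|X,O)\ge\log\delta$. Hence
$$
\bar I(X;V\,|\,O)\le\log(1+|E|^2/\delta). \tag{5}
$$

### A. The Noise Budget

Define
$$
F_i=g_iX_i,\quad m_i(x)=\mathbb E[F_i|X=x],\quad v_i=|F_i-m_i(X)|^2,\quad J_i(x)=\mathbb E[F_iZ_i^T|X=x].
$$

*Lemma 1:* Every code satisfying (2) obeys, for all $a_i\ge0$,
$$
\sum_ib_iv_i\le1,\qquad \sum_ia_i\sqrt{v_i}\le\Big(\sum_ia_i^2/b_i\Big)^{1/2}. \tag{6}
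$$

*Proof:* Given $X$, the relay outputs are independent. The interference power is at least its average conditional variance, which equals $\theta\sum_ib_iv_i$. The second inequality follows by Cauchy–Schwarz. ■

### B. Exact Capacity at Vanishing Interference

As $\theta\to0$, Lemma 1 forces each relay output to be almost a function of the codeword. In this limit, layered decode-and-forward (DF) with null steering is exactly optimal.

*Theorem 1:* Order the relays so that $h_1\le\dots\le h_N$. Then
$$
C(0^+)=\max\ \min_{0\le k\le N}\Bigg\{\sum_{j\le k}\log\frac{1+h_j^2Q_{j-1}}{1+h_j^2Q_j}+\log\Big(1+\sum_{j>k}|\mathbf g^T\mathbf a_j|^2\Big)\Bigg\}. \tag{7}
$$
The maximum is over $P=Q_0\ge\dots\ge Q_N\ge0$ and over lower triangular $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb C^{N\times N}$ such that $\tilde{\mathbf g}^T\mathbf A=\mathbf 0$ and every row has squared norm at most $P_r$.

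*Proof:* Write the expression in braces as $\sum_{j\le k}B_j+M_k$.

*Achievability.* Set $\sigma_N=0$ and $\sigma_{k-1}=\min\{M_{k-1},\sigma_k+B_k\}$. Then $\sigma_0$ is the minimum in (7). The rates $R_j=\sigma_{j-1}-\sigma_j$ satisfy $0\le R_j\le B_j$ and $\sum_{j>k}R_j\le M_k$. Reduce all of them by an arbitrarily small fraction.

The source uses Gaussian superposition coding with layer powers $Q_{j-1}-Q_j$, and relay $i$ decodes messages $1,\dots,i$. For each $j$ and each value of messages $1,\dots,j$, draw an independent Gaussian codeword $c_j$ with variance slightly below one. Relay $i$ sends $\sum_{j\le i}\mathbf A_{ij}c_j$, or zero if the energy of this block exceeds $nP_r$.

A wrong message tuple whose first error is in layer $k+1$ has independent codewords in all layers above $k$. The conditions on $\sum_{j>k}R_j$ therefore make joint typicality decoding reliable. The interference is zero unless some relay errs or sends zero in place of its block. This event has vanishing probability and the block energies are at most $nP_r$, so (2) holds for any $\theta>0$ and large $n$.

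*Converse.* Let $\delta=\sqrt\theta$. With fresh standard Gaussian noises, set $V_j=X_j+\sqrt\delta\,W_j$ and $Y_j'=h_jX+Z_j'$. Write $V^k=(V_1,\dots,V_k)$. For every $k$, the chain rule gives
$$
\bar I(X;Y)\le\sum_{j\le k}\Big[\bar I(Y_j';V_j|V^{j-1})+\bar I(X;V_j|V^{j-1},Y_j')\Big]+\bar I(X;Y|V^k). \tag{8}
$$

Following [14], define $Q_j\ge0$ by $\bar H(Y_j'|V^j)=\log(1+h_j^2Q_j)$. We claim that
$$
\bar H(Y_j'|V^{j-1})\le\log(1+h_j^2Q_{j-1}).
$$
For $j=1$ this follows from the power constraint. For $j>1$, put $r=h_{j-1}/h_j$. The conditional entropy power inequality gives $1+h_{j-1}^2Q_{j-1}\ge r^2e^{\bar H(Y_j'|V^{j-1})}+1-r^2$, which is the claim. Hence $Q_j\le Q_{j-1}$, and the first term in the bracket of (8) is at most $B_j$.

By Lemma 1, $|X_j-f_j(Y_j')|^2=2v_j/|g_j|^2\le2\theta/|\tilde g_j|^2$. By (5), the second term in the bracket is at most $2\sqrt\theta/|\tilde g_j|^2$.

By Cholesky factorization, there is an invertible lower triangular $\mathbf A$ with $|\sum_ic_iV_i|^2=\|\mathbf c^T\mathbf A\|^2$ for all $\mathbf c\in\mathbb C^N$. Its rows have squared norm at most $P_r+\delta$, and $\|\tilde{\mathbf g}^T\mathbf A\|^2\le\theta+\delta\|\tilde{\mathbf g}\|^2$. Choose $\mathbf c$ supported on $\{1,\dots,k\}$ so that the first $k$ entries of $(\mathbf g-\mathbf c)^T\mathbf A$ vanish. Then
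$$
\Big|\sum_ig_iX_i-\sum_{i\le k}c_iV_i\Big|\le\Big(\sum_{j>k}|\mathbf g^T\mathbf a_j|^2\Big)^{1/2}+\sqrt\delta\,\|\mathbf g\|.
$$
By (5), the last term of (8) is at most $M_k+o(1)$ as $\theta\to0$, uniformly over codes.

Finally, take codes with $\theta\to0$ and $\liminf\bar I(X;Y)\ge C(0^+)$. A subsequence of their parameters $(Q_1,\dots,Q_N,\mathbf A)$ converges to a point that is feasible in (7). ■

### C. Local Linearization

For $\theta>0$, relays may forward noise. The next lemma shows that the mean output of any relay can be predicted from a stronger observation of the codeword. Given that observation, the mean output is affine in the codeword up to a second-order error.

*Lemma 2:* Let $U=\sqrt\tau X+W$, where $W$ is standard Gaussian and independent of $X$. Let $r_i=h_i/\sqrt\tau$.

(a) If $r_i\le1$, there is a function $\hat m_i$ with $|m_i(X)-\hat m_i(U)|\le r_i\sqrt{v_i}$.

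(b) If $r_i\le1/2$, there are a vector $c_i(U)$ and a matrix $\hat J_i=\hat J_i(U)$ such that
$$
|m_i(X)-c_i(U)-h_i\hat J_iX|\le r_i^2\sqrt{v_i},\qquad |\hat J_i|\le\sqrt{v_i},\qquad |\hat J_i-J_i(X)|\le r_i\sqrt{2v_i}.
$$

*Proof:* Drop the index $i$, and write $F(y)=gf(y)$. Define $\hat m(u)=\mathbb EF(ru+\sqrt{1-r^2}\,\xi)$, where $\xi$ is standard Gaussian. This function does not depend on the codeword, and it is smooth if $r<1$.

Fix a codeword $x$, and expand $F(hx+z)=\sum_{k\ge0}F^{(k)}(z)$ into its orthogonal Hermite components. Then $F^{(0)}=m(x)$ and $F^{(1)}(z)=J(x)z$. The average over $x$ of $\sum_{k\ge1}|F^{(k)}(W)|^2$ is $v$. Mehler's formula [17] gives
$$
\hat m(\sqrt\tau x+w)=\sum_kr^kF^{(k)}(w),
$$
which proves (a).

For (b), the series may be differentiated termwise in $L^2$. The Jacobians $\nabla F^{(k)}(W)$ are orthogonal. Moreover, $|\nabla F^{(k)}(W)|^2=k|F^{(k)}(W)|^2$ and $\nabla F^{(k)}(w)w-\Delta F^{(k)}(w)=kF^{(k)}(w)$ [17]. Set
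$$
\hat J(u)=r^{-1}\nabla\hat m(u),\qquad c(u)=\hat m(u)-\nabla\hat m(u)u+\Delta\hat m(u).
$$
Since $h\hat JX=\nabla\hat m(U)(U-W)$, given $X=x$ we have
$$
c(U)+h\hat JX=m(x)-\sum_{k\ge2}(k-1)r^kF^{(k)}(W),\qquad
\hat J=J(x)+\sum_{k\ge2}r^{k-1}\nabla F^{(k)}(W).
$$
For $r\le1/2$ and $k\ge2$, we have $(k-1)r^k\le r^2$ and $kr^{2k-2}\le2r^2\le1$. The three bounds follow by orthogonality. ■

### D. Two Upper Bounds

Both bounds below hold for finite $N$, and neither uses the relay power limit. The first is useful when little relay noise reaches the destination.

*Proposition 1:* Partition the relays into sets $\mathcal G,\mathcal W,\mathcal D$. Let $\tau,t>0$ satisfy $\tau\ge4h_i^2$ on $\mathcal W$ and $t\ge h_i^2$ on $\mathcal D$. Put $\Gamma=\sum_{\mathcal G}h_i^2$ and
$$
\varepsilon=\max_{i\notin\mathcal G}b_i^{-1/2}+\frac1\tau\Big(\sum_{\mathcal W}\frac{h_i^4}{b_i}\Big)^{1/2}+\Big(\frac1t\sum_{\mathcal D}\frac{h_i^2}{b_i}\Big)^{1/2},
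$$
where an empty maximum is zero. Then
$$
C(\theta)\le\log\big(1+P(t+\tau+\Gamma)\big)+\phi\Big(\frac1t\sum_{\mathcal W}\frac{h_i^2}{b_i}\Big)+2\varepsilon. \tag{9}
$$

*Proof:* See Appendix A. ■

When $\theta$ is comparable to the noise power, the forwarded noise matters. A code might try to make this noise harmless by giving it low entropy, for example by placing it on a lattice. The next lemma limits that possibility when no relay has a large weight.

*Lemma 3:* Let $\xi_1,\dots,\xi_N,Z$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $G_i=G_i(\xi_i)\in\mathbb R^d$ have mean zero and finite variance, and put $G=\sum_iG_i$ and $T=|G|^2$. Let $0<\alpha\le1$, $0\le\alpha_i\le\alpha$, and $\sum_i\alpha_i^2\le1$. Then $L=\sum_i\alpha_i\mathbb E[G_i\xi_i^T]$ satisfies
$$
\bar H(G+Z)\ge\tfrac1d\log\det(\mathbf I+LL^T)-4\sqrt\alpha\,(1+T).
$$

*Proof:* See Appendix B. ■

*Proposition 2:* Suppose $\eta\triangleq\max_ih_i^2/S\le1/16$. For an integer $k\ge1$, let
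$$
\kappa=\max_{k<j\le2k}\ \frac{2^j}{S}\sum_{i:\,b_i<2^{-j}}h_i^2 ,
$$
where $j$ runs over integers. Then
$$
C(\theta)\le\log(PS)+7\sqrt{\kappa/k}+4^{k+2}\big(\eta^{1/8}+(PS)^{-1/2}\big). \tag{10}
$$

*Proof:* See Appendix C. ■

## IV. Minimum Interference under Rayleigh Fading

Let all gains be drawn independently from $\mathcal{CN}(0,1)$, as in [1], and then held fixed. The $h_i^2$ are unit exponentials, independent of the $b_i$, and
$$
\Pr(b_i<\beta)=\frac{\theta\beta}{1+\theta\beta}\le\theta\beta,\qquad
s(\theta)\triangleq\mathbb E\frac1{1+b_i}=\frac{\theta(\theta-1-\log\theta)}{(\theta-1)^2}, \tag{11}
$$
with $s(1)=1/2$. The function $s$ increases strictly from $0$ to $1$, and $s(\theta)\sim\theta\log(1/\theta)$ as $\theta\to0$.

*Theorem 2:* Fix $P,P_r>0$. For every deterministic sequence $\theta_N>0$,
$$
C(\theta_N)=\log(P\log N)+\phi\Big(\frac{Ns(\theta_N)}{\log N}\Big)+o_p(1). \tag{12}
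$$
Moreover, $C(\theta_N)-\log(1+\gamma_{\rm AF}(\theta_N))\to0$ in probability if and only if $\liminf N\theta_N\ge e$.

The proof occupies the next two subsections. Write $\theta=\theta_N$, $\ell=\log N$, and $\bar S=Ns(\theta)$. We have $\max_ih_i^2=\ell+O_p(1)$. Since $\mathbb ES=\bar S$ and $\operatorname{Var}S\le2\bar S$,
$$
S=\bar S+O_p(\bar S^{1/2}). \tag{13}
$$
Also, by (11),
$$
\bar S/\ell=N\theta+o(1)\quad\text{whenever } N\theta \text{ is bounded}. \tag{14}
$$
Convergence in probability can be checked along subsequences, so each case below may be treated separately.

### A. Achievability

*Lemma 4:* For all gains, $\gamma_{\rm AF}(\theta)\le PS$. For Rayleigh gains with $\bar S\to\infty$, we have $\gamma_{\rm AF}(\theta)=(1+o_p(1))P\bar S$.

*Proof:* See Appendix D. ■

If $\theta\ge e/N$, then $\bar S/\ell\ge e-o(1)$ by (14) and monotonicity. By Lemma 4, AF achieves $\log(P\bar S)+o_p(1)$, which is the right side of (12).

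Now let $\theta<e/N$. There are $(1+o_p(1))\ell^2$ relays with $h_i^2\ge\ell-2\log\ell$, and they can all decode at rate $\log(P\ell)-o(1)$. Consider unit vectors $\mathbf a$ supported on these relays with $\tilde{\mathbf g}^T\mathbf a=0$. The largest value of $|\mathbf g^T\mathbf a|^2$ is a sum of independent unit exponentials, one fewer than the number of these relays. It is therefore $(1+o_p(1))\ell^2$.

The scheme of Theorem 1, with one layer and beam $\sqrt{P_r}\,\mathbf a$, thus gives
$$
C(0^+)\ge\log(P\ell)-o_p(1). \tag{15}
$$
We have already shown that $C(e/N)\ge\log(P\ell)+1-o_p(1)$. Using AF for a fraction $N\theta/e$ of the time and DF for the rest gives
$$
C(\theta)\ge\log(P\ell)+N\theta/e-o_p(1).
$$
By (14), this is the right side of (12).

### B. Three Cases of the Converse

*1) Case 1: $\theta\to0$.* Let $\lambda=s(\theta)/\theta$, which tends to infinity, and let $\Lambda=\max\{\ell,\bar S/e\}$. Apply Proposition 1 with
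$$
\mathcal G=\{i:b_i<\sqrt\lambda\},\quad \mathcal W=\{i\notin\mathcal G:h_i^2\le\sqrt\ell\},\quad \tau=4\Lambda^{3/4},\quad t=\max\{\max_ih_i^2,\ \bar S/e\},
$$
and let $\mathcal D$ contain the other relays. Then $t/\Lambda\to1$ in probability. By (11), $\mathbb E\Gamma\le N\theta\sqrt\lambda=\bar S/\sqrt\lambda=o(\Lambda)$.

Outside $\mathcal G$, we have $1/b_i\le(1+\lambda^{-1/2})/(1+b_i)$. Hence, for large $N$,
$$
\mathbb E\sum_{\mathcal W}\frac{h_i^4}{b_i}\le4\bar S,\qquad
\mathbb E\sum_{\mathcal D}\frac{h_i^2}{b_i}\le2\bar S\,\mathbb E\big[h_1^2\mathbf 1\{h_1^2>\sqrt\ell\}\big]=o(\Lambda).
$$
It follows that $\varepsilon=o_p(1)$. By (13), also $\sum_{\mathcal W}h_i^2/b_i\le\bar S+o_p(\Lambda)$. Thus (9) gives
$$
C(\theta)\le\log(P\Lambda)+\phi(\bar S/\Lambda)+o_p(1).
$$
For either value of $\Lambda$, this is the right side of (12).

*2) Case 2: $\theta\to\theta_\infty\in(0,\infty)$.* Here $S/N\to s(\theta_\infty)$ and $\eta\to0$ in probability. For fixed $k$, (11) and Chebyshev's inequality give $\kappa\le\theta_\infty/s(\theta_\infty)+o_p(1)$. Letting $N\to\infty$ and then $k\to\infty$ in (10) gives $C(\theta)\le\log(P\bar S)+o_p(1)$.

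*3) Case 3: $\theta\to\infty$.* Here $\bar S/N\to1$, and $C(\theta)\le\log(1+P\sum_ih_i^2)=\log(P\bar S)+o_p(1)$.

This proves (12). If $\liminf N\theta\ge e$, then $\bar S/\ell\ge e-o(1)$, and AF attains (12) by Lemma 4. If $N\theta\to y<e$ along a subsequence, then $\gamma_{\rm AF}\le PS=(y+o_p(1))P\ell$. The gap between capacity and the AF rate is then asymptotically at least $y/e-\log y>0$, and it diverges if $y=0$. This completes the proof of Theorem 2. ■

### C. The Minimum Interference

*Corollary 1:* In the setting of Theorem 2, let $\gamma_N$ be deterministic targets.

(a) If $\limsup\gamma_N/(P\log N)<1$, then $\theta^\star(\gamma_N)=0$ with probability tending to one.

(b) If $\gamma_N/(P\log N)\to x\in(0,\infty)$, then, in probability,
$$
N\theta_{\rm AF}(\gamma_N)\to x,\qquad
N\theta^\star(\gamma_N)\to\begin{cases}0,&x\le1,\\ e\log x,&1\le x\le e,\\ x,&x\ge e.\end{cases}
$$

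(c) If $\gamma_N/\log N\to\infty$ and $\limsup\gamma_N/(PN)<1$, then $\theta^\star(\gamma_N)/\theta_{\rm AF}(\gamma_N)\to1$ in probability.

*Proof:* Part (a) follows from (15). For fixed $y>0$, we have $C(y/N)=\log(P\ell)+\phi(y)+o_p(1)$ and $\gamma_{\rm AF}(y/N)=(y+o_p(1))P\ell$. Inverting these monotone relations gives (b).

For (c), let $\theta_N$ solve $PNs(\theta_N)=\gamma_N$. This sequence is bounded. For fixed $\delta\in(0,1)$, the ratios $s((1\pm\delta)\theta)/s(\theta)$ stay away from one for bounded $\theta$. By Theorem 2 and Lemma 4, both minima lie between $(1-\delta)\theta_N$ and $(1+\delta)\theta_N$ with probability tending to one. ■

These limits do not depend on $P_r$. They therefore hold on each of a fixed number $M$ of separately relayed subchannels, as in [1], since each subchannel can be given relay power $P_r/M$.

The cut-set bound misses this behavior even when its inputs are required to cause no interference. To see this, pair the relays. Let each pair send an independent Gaussian symbol of power $P_r$ along the unit vector that nulls the protected receiver. The pairs have i.i.d. exponential power gains to the destination.

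Every cut has either at least $N/4$ relays on the destination side or at least $N/4-1$ whole pairs on the source side. In either case, even the smallest such power gains sum to order $N$ with high probability. The cut-set bound is thus at least $\log N-O_p(1)$ for every $\theta$. For $\theta=O(1/N)$, the capacity is only $\log\log N+O_p(1)$.

## V. Conclusion

For large Rayleigh networks with known static gains, fixed powers, equal hop durations, and one protected receiver, we have determined the tradeoff between rate and interference over all codes, to within $o_p(1)$ in rate. The beamformer of [1] is asymptotically optimal exactly when $\liminf N\theta\ge e$. For arbitrary nonzero gains, layered DF gives the exact capacity at vanishing interference. Theorem 2 is a limit statement, and its convergence may be slow. The exact capacity for finite $N$ and $\theta>0$ remains open.

## Appendix A: Proof of Proposition 1

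Let $U=\sqrt\tau X+W$ with fresh standard Gaussian $W$, and let $O=(U,(Y_i)_{i\in\mathcal G})$. This is equivalent to one Gaussian observation of $X$ with power gain $\tau+\Gamma$. The Gaussian capacity bound and the linear estimator give
$$
\bar I(X;O)\le\log\frac P{\sigma^2},\qquad |X-\mathbb E[X|O]|\le\sigma,\qquad \sigma^2\triangleq\frac P{1+P(\tau+\Gamma)}. \tag{16}
$$
If $\mathcal G$ contains every relay, this already proves (9). Assume otherwise, so that $\varepsilon>0$.

Let $\hat J=\sum_{\mathcal W}h_i\hat J_i(U)$. Lemmas 1 and 2 give $|\hat J|^2\le\sum_{\mathcal W}h_i^2/b_i$. Put $\delta=\varepsilon/(1+\varepsilon)$, and split $Z=\sqrt{1-\delta}\,Z'+\sqrt\delta\,Z''$ into independent standard Gaussian parts. Define
$$
V=(1-\delta)^{-1/2}\hat JX+Z'.
$$

We next construct an observation of power gain $t$ that adds as little as possible to $V$. Take a measurable singular value decomposition $(1-\delta)^{-1/2}\hat J=\sum_{j=1}^d\lambda_j\mathbf p_j\mathbf q_j^T$. With fresh i.i.d. $\mathcal N(0,1)$ variables $\omega_j$, define $U'=\sqrt t\,X+W'$ by
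$$
\mathbf q_j^TW'=\rho_j\,\mathbf p_j^TZ'+\sqrt{1-\rho_j^2}\,\omega_j,\qquad \rho_j=\frac{\min\{\lambda_j,\sqrt t\}}{\max\{\lambda_j,\sqrt t\}}.
$$
Given $(X,O)$, the vector $W'$ is standard Gaussian. It is therefore independent of $X$, and Lemma 2(a) applies to $U'$.

Given $O$, both $\mathbf p_j^TV$ and $\mathbf q_j^TU'$ observe $\mathbf q_j^TX$. The weaker one equals $\rho_j$ times the stronger one, plus noise that is independent of $X$ and of all the stronger observations. Hence $(V,U')$ is equivalent to $\Phi^{1/2}X$ plus standard Gaussian noise, where $\Phi=\sum_j\max\{\lambda_j^2,t\}\mathbf q_j\mathbf q_j^T$. With $K=\operatorname{Cov}(X|O)$,
$$
\begin{aligned}
\bar I(X;V,U'|O)&\le\tfrac1d\mathbb E\log\det(\mathbf I+\Phi K)\\
&=\tfrac1d\mathbb E\log\det(\Phi/t)+\tfrac1d\mathbb E\log\det(t\Phi^{-1}+tK)\\
&\le\phi(|\hat J|^2/t)-\log(1-\delta)+\log(1+t\sigma^2).
\end{aligned} \tag{17}
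$$
The last step uses $t\Phi^{-1}\preceq\mathbf I$, Jensen's inequality, and
$$
\max\{0,\log(\lambda_j^2/t)\}\le\phi\big((1-\delta)\lambda_j^2/t\big)-\log(1-\delta).
$$

Finally,
$$
Y=\sum_{\mathcal G}F_i+\sum_{\mathcal W}c_i(U)+\sqrt{1-\delta}\,V+\sum_{\mathcal D}\hat m_i(U')+E+\sqrt\delta\,Z'',
$$
where
$$
E=\sum_{i\notin\mathcal G}\big(F_i-m_i(X)\big)+\sum_{\mathcal W}\big(m_i(X)-c_i(U)-h_i\hat J_iX\big)+\sum_{\mathcal D}\big(m_i(X)-\hat m_i(U')\big).
$$
The first sum has squared norm $\sum_{i\notin\mathcal G}v_i$. By Lemmas 1 and 2, the norms of the three sums are bounded by the three terms of $\varepsilon$. Thus (5) gives $\bar I(X;Y|O,V,U')\le\log(1+\varepsilon^2/\delta)$.

Adding this to (16) and (17) proves (9), because
$$
\frac{1+\varepsilon^2/\delta}{1-\delta}=(1+\varepsilon)(1+\varepsilon+\varepsilon^2)\le e^{2\varepsilon}.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 3

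Let $\rho=\mathbb E[Z|G+Z]$ and $\Omega=\mathbb E[\rho Z^T]=\mathbb E[\rho\rho^T]$. Then $\mathbb E\rho=0$ and $0\preceq\Omega\preceq\mathbf I$. Write $v_i=|G_i|^2$, $J_i=\mathbb E[G_i\xi_i^T]$, and $\Xi=\sum_i\alpha_i\xi_i$. We first show that every fixed matrix $B$ satisfies
$$
\Big|\langle B\Xi,\rho\rangle-\tfrac1d\operatorname{tr}(B^T\Omega L)\Big|\le\|B\|_{\rm op}\,\mathcal E,\qquad \mathcal E\triangleq\sqrt\alpha\,(2\sqrt T+T). \tag{18}
$$

Split $Z=\sqrt\alpha\,Z'+\sqrt{1-\alpha}\,Z''$ into independent standard Gaussian parts, and let $V_i=G_i+\sqrt\alpha\,Z'$. Since $G+Z-V_i$ is independent of $(\xi_i,Z')$, the vector
$$
E_i=\mathbb E[\rho|\xi_i,Z']-\Omega V_i
$$
is a function of $V_i$ alone.

To bound $E_i$, let $D_i=\mathbb E[\rho|\xi_i,Z']-\mathbb E[\rho|Z']$. These are projections of $\rho$ on mutually orthogonal subspaces, so $\sum_i|D_i|^2\le1$. The function $\mathbb E[\rho|Z]$ has mean zero and first Hermite component $\Omega Z$. Mehler's formula therefore gives $|\mathbb E[\rho|Z']-\sqrt\alpha\,\Omega Z'|\le\alpha$. Hence
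$$
|E_i|\le\alpha+|D_i|+\sqrt{v_i}.
$$

Let $\hat\xi_i=\mathbb E[\xi_i|V_i]$. Gaussian maximum entropy and (5) give
$$
|\hat\xi_i|^2\le-\log(1-|\hat\xi_i|^2)\le\bar I(\xi_i;V_i)\le v_i/\alpha .
$$
Because $E_i$ is a function of $V_i$,
$$
\langle B\xi_i,\rho\rangle=\langle B\xi_i,\Omega V_i+E_i\rangle=\tfrac1d\operatorname{tr}(B^T\Omega J_i)+\langle B\hat\xi_i,E_i\rangle .
$$
Multiply by $\alpha_i$ and sum. By Cauchy–Schwarz,
$$
\sum_i\alpha_i\sqrt{v_i/\alpha}\,\big(\alpha+|D_i|+\sqrt{v_i}\big)\le\sqrt{\alpha T}+\sqrt{\alpha T}+\sqrt\alpha\,T,
$$
which proves (18).

Now take $K=(\mathbf I+LL^T)^{-1}$ and $B=KL$, so that $\|B\|_{\rm op}\le1/2$. Since $\Xi$ is independent of $Z$ and $\operatorname{Cov}\Xi\preceq\mathbf I$, we have $|KZ+B\Xi|^2\le\frac1d\operatorname{tr}K$. By (18) and $K+LL^TK=\mathbf I$, we have $\langle KZ+B\Xi,\rho\rangle\ge\frac1d\operatorname{tr}\Omega-\mathcal E/2$. Therefore
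$$
0\le|\rho-KZ-B\Xi|^2\le\tfrac1d\operatorname{tr}K-\tfrac1d\operatorname{tr}\Omega+\mathcal E .
$$
Since $|G-\mathbb E[G|G+Z]|^2=|Z-\rho|^2=1-\frac1d\operatorname{tr}\Omega$, this bounds the estimation error from below. Applying the bound to $\sqrt u\,G$, for $0<u\le1$, gives
$$
\big|G-\mathbb E[G\,|\,\sqrt u\,G+Z]\big|^2\ge\tfrac1d\operatorname{tr}\big[LL^T(\mathbf I+uLL^T)^{-1}\big]-\mathcal E/\sqrt u .
$$
By the I-MMSE identity [15], the integral of the left side over $(0,1]$ is $\bar I(G;G+Z)=\bar H(G+Z)$. The right side integrates to $\frac1d\log\det(\mathbf I+LL^T)-2\mathcal E$. The lemma follows from $\mathcal E\le2\sqrt\alpha\,(1+T)$. ■

## Appendix C: Proof of Proposition 2

*Choice of side information.* Fix a code, and let $T_j=\sum_{i:\,b_i\ge2^{-j}}v_i$. Lemma 1 gives $T_j\le2^j$ and $\sum_{j=k+1}^{2k}2^{-j}T_j\le2\sum_ib_iv_i\le2$. Choose $j$ in this range with $2^{-j}T_j\le2/k$. Put $\mathcal G=\{i:b_i<2^{-j}\}$, $\Gamma=\sum_{\mathcal G}h_i^2$, and $T=T_j$. Then
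$$
T\le4^k,\qquad (1+T)\Gamma/S\le\kappa(2^{-j}+2/k)\le3\kappa/k. \tag{19}
$$
Take $\tau=S\sqrt\eta$, so that $r_i\le r\triangleq\eta^{1/4}\le1/2$. Define $U$, $O$, and $\sigma$ as in Appendix A. All sums below are over $i\notin\mathcal G$. With $Y'=\sum F_i+Z$, (16) gives
$$
\bar I(X;Y)\le\log(P/\sigma^2)+\bar H(Y'|O)-\bar H(Y'|X). \tag{20}
$$

By Lemma 2, $Y'=\sum c_i(U)+\hat JX+D$, where $\hat J=\sum h_i\hat J_i$ and
$$
|D|\le\sqrt{1+T}+\sum r_i^2\sqrt{v_i}\le\sqrt{1+T}+S^{-1/2}\sum h_i\sqrt{v_i}\le2\sqrt{1+T}.
$$
The last step is Cauchy–Schwarz with $\sum(1+b_i)v_i\le1+T$.

*Lower bound on $\bar H(Y'|X)$.* Define
$$
a^2=\tau+\sum\frac{h_i^2}{(1+b_i)^2},\quad \alpha_i=\frac{h_i}{a(1+b_i)},\quad L=\sum\alpha_iJ_i(X),\quad \hat L=\sum\alpha_i\hat J_i .
$$
Then $\alpha_i\le r$ and $\sum\alpha_i^2\le1$. Lemma 2 gives $|\hat L-L|\le r\sqrt{2T}\le\sqrt r\,(1+T)$.

The gradient of $L\mapsto\log\det(\mathbf I+LL^T)$ is $2(\mathbf I+LL^T)^{-1}L$, whose Frobenius norm is at most $\sqrt d$. Replacing $L$ by $\hat L$ thus changes $\frac1d\mathbb E\log\det(\mathbf I+LL^T)$ by at most $|\hat L-L|$. Applying Lemma 3 with $\alpha=r$ for each codeword and averaging, we obtain
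$$
\bar H(Y'|X)\ge\tfrac1d\mathbb E\log\det(\mathbf I+\hat L\hat L^T)-5\sqrt r\,(1+T). \tag{21}
$$

*Upper bound on $\bar H(Y'|O)$.* Let $\Psi=(\mathbf I+\hat L\hat L^T)^{-1/2}$, which is a function of $O$. The matrix $\Psi[\hat L,\ \mathbf I]$ has orthonormal rows, and
$$
\Psi\hat J=\Psi\,[\hat L,\ \mathbf I]\begin{bmatrix}a\mathbf I\\ \hat J-a\hat L\end{bmatrix},\qquad \hat J-a\hat L=\sum\frac{b_ih_i}{1+b_i}\hat J_i .
$$
Lemmas 1 and 2 therefore give
$$
|\Psi\hat J|^2\le a^2+\sum\frac{b_ih_i^2}{(1+b_i)^2}\le\tau+S .
$$

Let $\Sigma=\operatorname{Cov}(\Psi Y'|O)$ and $\zeta=\Sigma^{-1/2}\Psi(Y'-\mathbb E[Y'|O])$. Given $O$, the vector $\zeta$ has mean zero and covariance $\mathbf I$. Hence
$$
\tfrac1d\mathbb E\operatorname{tr}\Sigma^{1/2}=\big\langle\zeta,\Psi\hat J(X-\mathbb E[X|O])\big\rangle+\langle\zeta,\Psi D\rangle\le\sigma\sqrt{S+\tau}+2\sqrt{1+T}.
$$
Gaussian maximum entropy and Jensen's inequality give $\bar H(\Psi Y'|O)\le2\log(\frac1d\mathbb E\operatorname{tr}\Sigma^{1/2})$. Thus
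$$
\bar H(Y'|O)\le\tfrac1d\mathbb E\log\det(\mathbf I+\hat L\hat L^T)+2\log\big(\sigma\sqrt{S+\tau}+2\sqrt{1+T}\big). \tag{22}
$$

*Combining the bounds.* The determinants in (21) and (22) cancel in (20), and we obtain
$$
\bar I(X;Y)\le\log(PS)+2\log\Bigg(\sqrt{1+\sqrt\eta}+2\sqrt{(1+T)\Big(\frac1{PS}+\sqrt\eta+\frac\Gamma S\Big)}\Bigg)+5\eta^{1/8}(1+T).
$$
Using $\log(1+x)\le x$ and (19), the terms after $\log(PS)$ total at most
$$
4\sqrt{3\kappa/k}+10(1+T)\big(\eta^{1/8}+(PS)^{-1/2}\big).
$$
Since $4\sqrt3\le7$ and $10(1+4^k)\le4^{k+2}$, this proves (10). ■

## Appendix D: Proof of Lemma 4

Put $x_i=g_iw_i$. Feasibility in (3) implies $\sum_ib_i|x_i|^2\le1$. Hence
$$
\Big|\sum_ih_ix_i\Big|^2\le S\sum_i(1+b_i)|x_i|^2\le S\Big(1+\sum_i|x_i|^2\Big),
$$
so $\gamma_{\rm AF}\le PS$. By (13), only the lower bound remains. Since $\gamma_{\rm AF}$ is monotone and $s(\theta)\to1$ as $\theta\to\infty$, we may assume that $\theta$ is bounded.

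Fix a large $K$, and use only the relays with $h_i^2\le K$, $|g_i|^2\ge1/K$, and $b_i\ge1/K$. Let $S_K$ be their contribution to $S$. The fractions of $\bar S$ that the three conditions remove in expectation are at most
$$
(1+K)e^{-K},\qquad 1/K,\qquad 2(1+\theta)/K .
$$
The second bound holds because $1/(1+b_i)$ increases with $|g_i|^2$. The third uses (11) and $s(\theta)\ge\frac12\Pr(b_i<1)$. Since $\operatorname{Var}S_K\le2\bar S$, we get $S_K\ge(1-\epsilon_K-o_p(1))\bar S$, where $\epsilon_K\to0$ as $K\to\infty$.

On these relays, define $u_i=h_i/\sqrt{1+b_i}$ and $z_i=u_i(\tilde g_i/g_i)^*$. Let $\mathbf y$ be the projection of $\mathbf u$ on the orthogonal complement of $\mathbf z$. Given the magnitudes of the gains, the phases of the $z_i$ are independent and uniform. The conditional mean of $\|\mathbf u-\mathbf y\|^2=|\mathbf z^H\mathbf u|^2/\|\mathbf z\|^2$ is therefore at most $\max_iu_i^2\le K$. Thus $\|\mathbf y\|^2=S_K-O_p(1)$ and $\max_i|y_i|=O_p(1)$.

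Set
$$
w_i=\frac{\mu\,y_i}{g_i\sqrt{1+b_i}},\qquad\text{where }\mu>0\text{ satisfies}\quad\mu^2\sum_i\frac{b_i|y_i|^2}{1+b_i}=1 .
$$
The forwarded signal is nulled, since $\sum_i\tilde g_iw_ih_i=\mu\,\mathbf z^H\mathbf y=0$. The leaked noise has power exactly $\theta$. The numerator of (3) is $P\mu^2\|\mathbf y\|^4$ and the denominator is $\mu^2\|\mathbf y\|^2$, so the SNR is $P\|\mathbf y\|^2$.

Because $b_i\ge1/K$, we have $\mu^2\|\mathbf y\|^2\le1+K$. Every relay power is at most $K(1+PK)\mu^2\max_i|y_i|^2=O_p(1/\bar S)$. The power limits therefore hold with probability tending to one. Letting $K\to\infty$ completes the proof. ■
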